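# Sharp Variance Bounds for Regression Adjustment without Consistent Outcome Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized experiment on a finite population, the variance of a regression-adjusted effect estimator depends on how treated and untreated residuals are paired, and the data do not reveal this pairing. The largest variance over all pairings is the sharp variance bound. Recent work estimates this bound when the outcome models can be estimated consistently. We show that for least squares, and for every linear smoother of bounded norm, this requirement can be dropped. If the outcomes are uniformly square-integrable, the bound is consistently estimable for any number of covariates and any covariate matrix. Our general statement contains the earlier one as a special case. For bounded outcomes, least-squares residuals of at most logarithmic size, and $p$ regressors on $N$ units, the minimax error for $N$ times the bound is of order $\sqrt{p/(N\log(ep))}$ throughout $1\le p\le N$. We apply the results to confidence intervals with proportionally many covariates.

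***Keywords:*** Design-Based Inference, Many Covariates, Minimax Rates, Regression Adjustment, Variance Bounds

## 1 Introduction

Design-based inference has had to work with an unidentified variance since Neyman (1923). No unit reveals both potential outcomes, so their covariance can only be bounded. Neyman's bounds use the variances in the two arms. Aronow et al. (2014) use the two marginal distributions, and they estimate the resulting sharp bound for the difference in means.

Mikhaeil and Green (2024) carry this result over to regression adjustment. Their Proposition 1 shows that the sharp bound for the population residuals is consistently estimated by sorting the fitted residuals. It assumes that the population residuals are uniformly square-integrable, that their joint distribution converges, and that the fitted outcome models converge to the population models in mean square. Their application to least squares has a fixed number of covariates.

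The last assumption excludes experiments in which the number of regressors $p$ is comparable to the number of units $N$. In such experiments there is in general no consistent estimator of the outcome models. The sharp bound, however, depends only on the *distribution* of the residuals in each arm. We show that random assignment suffices to recover this distribution even when individual residuals cannot be recovered.

Our main result, Proposition 1, allows each outcome model to consist of a consistently estimable part followed by an arbitrary linear smoother of bounded norm. The smoother's fitted values need not be estimable, and no limiting distribution is assumed. Omitting the smoother recovers the setting of Mikhaeil and Green. Omitting the first part gives least squares with no condition at all on the covariates.

Proposition 2 determines the minimax rate for least squares, which is $\sqrt{p/(N\log(ep))}$. It runs from $N^{-1/2}$ for fixed $p$ to $(\log N)^{-1/2}$ for $p$ proportional to $N$. Corollary 2 gives a confidence interval for the average treatment effect in the proportional regime. Proposition 3 shows that some structure is necessary: for least squares over a general convex class, the bound need not be estimable.

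**Related work:** Ding et al. (2019) apply Fréchet–Hoeffding bounds to regression residuals in fixed dimension, and Yu et al. (2025) treat stratified experiments. Wang et al. (2020) and Lin et al. (2025) study tighter bounds that also condition on covariates. The former estimate their bound for a discrete covariate with $K$ values when $K^2\log K=o(N)$. Our target is the bound of Mikhaeil and Green, which is sharp given the two residual distributions.

Design-based adjustment with many covariates is studied by Lei and Ding (2021), Zhao et al. (2024) and Lu et al. (2025). Corollary 2 relies on the central limit theorem in the last of these papers.

El Karoui and Purdom (2018) propose deconvolving prediction errors to estimate the error distribution of a high-dimensional linear model. They work with independent errors and a Gaussian or elliptical design. Here outcomes and covariates are fixed, and no linear model is assumed to hold.

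We borrow several techniques. The product of Horvitz–Thompson (1952) factors in Section 4.1 inverts random erasures coordinate by coordinate, an idea familiar from population recovery (Moitra and Saks, 2013). We use band-limited kernels as in Stefanski and Carroll (1990) and the selection rule of Lepski (1990). Logarithmic gains for nonsmooth functionals, and lower bounds by moment matching, come from Lepski et al. (1999) and Cai and Low (2011). Our lower bound keeps outcomes bounded by means of Kashin representations (Kashin, 1977; Lyubarskii and Vershynin, 2010).

## 2 Setup

Unit $i\in\{1,\dots,N\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and fixed covariates $X_i$. We observe all covariates, the assignments $Z_i\in\{0,1\}$, and the outcomes $Y_i(Z_i)$. The estimand is $\tau=N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.

In a completely randomized experiment (CRE), a uniformly random set of $\rho N$ units is treated. In a Bernoulli randomized experiment (BRE), units are treated independently with probability $\rho$. Results hold for both designs unless stated otherwise. We assume $\rho\in[\rho_0,1-\rho_0]$ for a fixed $\rho_0>0$ and put $\lambda=\sqrt{(1-\rho)/\rho}$.

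We identify an outcome model $f_q$ with its vector of values $(f_q(X_i))_{i\le N}$. The population residuals are $\varepsilon(q)=Y(q)-f_q$, and the corresponding adjusted estimator is
$$
\hat\tau(f_1,f_0)=\frac1N\sum_{i=1}^N\Big\{\frac{Z_i\varepsilon_i(1)}{\rho}-\frac{(1-Z_i)\varepsilon_i(0)}{1-\rho}+f_1(X_i)-f_0(X_i)\Big\}.
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_N^2=\|x\|^2/N$, and $\|\cdot\|_{L^s}$ for the norm of $L^s(0,1)$. Products of two vectors are coordinatewise. The constants $c,C>0$ may change from line to line and depend only on $\rho_0$ unless we say otherwise.

## 3 Sharp Variance Bounds

### 3.1 Quantile Form of the Bound

For $x\in\mathbb R^N$, let $Q_x$ be the quantile function of its empirical distribution. Sorting is a contraction:
$$
\|Q_x-Q_{x'}\|_{L^s}^s\le \frac1N\sum_i|x_i-x_i'|^s\qquad(s\ge1).\tag{1}
$$
For $Q_1,Q_0\in L^2(0,1)$, set $S=\lambda Q_1+\lambda^{-1}Q_0$ and
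$$
\Psi(Q_1,Q_0)=\begin{cases}\int_0^1S^2-\big(\int_0^1S\big)^2&\text{in a CRE},\\[2pt] \int_0^1S^2&\text{in a BRE}.\end{cases}
$$
Among all pairings of the residuals, the variance of $\hat\tau(f_1,f_0)$ is largest when both vectors are sorted in the same order. With $\Psi_N=\Psi(Q_{\varepsilon(1)},Q_{\varepsilon(0)})$, the sharp variance bound of Mikhaeil and Green is therefore
$$
\mathrm{SVB}_N=\Psi_N/(N-1)\ \text{ in a CRE},\qquad \mathrm{SVB}_N=\Psi_N/N\ \text{ in a BRE}.\tag{2}
$$
Since $\sqrt\Psi$ is a seminorm,
$$
\big|\sqrt{\Psi(Q_1,Q_0)}-\sqrt{\Psi(Q_1',Q_0')}\big|\le\lambda\|Q_1-Q_1'\|_{L^2}+\lambda^{-1}\|Q_0-Q_0'\|_{L^2}.\tag{3}
$$

### 3.2 When the Outcome Models Cannot Be Estimated

Suppose the regressors are indicators of $p$ equally large groups, so that the least-squares model $f_1$ consists of group means. Draw the $Y_i(1)$ as independent random signs. Given the data, the mean of a group with $k$ control units has variance $kp^2/N^2$. Hence every estimator $\hat f_1$ satisfies
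$$
\mathbb E\|\hat f_1-f_1\|_N^2\ge(1-\rho)\,p/N\tag{4}
$$
for some population with outcomes in $\{-1,1\}$. When $p/N$ does not vanish, no fitting method can guarantee consistent outcome models.

## 4 Estimation of Sharp Variance Bounds

We replace consistency of the outcome models by the following weaker condition.

**Assumption 1 (Outcome models with a linear second stage).** For $q\in\{0,1\}$,
$$
\varepsilon(q)=A_q\{Y(q)-g_q\},
$$
where $g_q\in\mathbb R^N$ is fixed but possibly unknown, and $A_q$ is a known, nonrandom $N\times N$ matrix. There is a constant $\Lambda>0$ with $\|A_q\|\le\Lambda$ for all $N$.

Thus $f_q$ is obtained by fitting any model $g_q$ and then applying the smoother $I-A_q$ to what remains.

**Proposition 1.** *Suppose that Assumption 1 holds and that, for $q\in\{0,1\}$:*

*(a) an estimator $\hat g_q$ satisfies $\|\hat g_q-g_q\|_N=o_p(1)$;*

*(b) the vector $y(q)=Y(q)-g_q$ is uniformly square-integrable, meaning that*
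$$
\lim_{b\to\infty}\sup_N\frac1N\sum_iy_i(q)^2\,\mathbf 1\{|y_i(q)|>b\}=0.
$$

*Then the estimators $\hat Q_q$ of Section 4.1 satisfy $\|\hat Q_q-Q_{\varepsilon(q)}\|_{L^2}=o_p(1)$. Substituting them into (2) gives*
$$
\widehat{\mathrm{SVB}}_N-\mathrm{SVB}_N=o_p(1/N).
$$

*Proof.* See Appendix B. The main ingredient is an unbiased estimator of the characteristic function of the residuals. Appendix A shows that, for bounded $y(q)$, its variance at each frequency is $O(1/N)$ whatever the rank of $I-A_q$. ∎

**Remark.** With $A_q=I$ and $g_q=f_q$, conditions (a) and (b) are conditions (b) and (c) of Proposition 1 in Mikhaeil and Green (2024). Their weak convergence assumption is not needed. If it does hold and $\rho$ converges, the quantile functions converge in $L^2$, and (3) gives their limit for $N\cdot\mathrm{SVB}_N$. The estimator $\hat g_q$ may use all the data. Replacing $\hat Q_0(u)$ by $\hat Q_0(1-u)$ estimates the sharp lower bound.

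### 4.1 Construction of the Estimator

We treat each arm separately and drop the index $q$.

**Bernoulli subsamples.** Let $\nu=\rho_0/4$. Draw two independent vectors of $N$ independent Bernoulli$(\nu)$ variables. If the union of their supports is no larger than the arm, apply to both a permutation chosen uniformly among those that map this union into the arm. Otherwise apply a uniform permutation and report the estimate zero. Call the permuted vectors $T$ and $T'$.

Given its size, the arm is a uniformly random set. The permutation is therefore uniform and independent of the two vectors drawn, so $T$ and $T'$ are again independent Bernoulli$(\nu)$ vectors. By Hoeffding's inequality, the second case has probability $O(e^{-cN})$. In the proofs we may thus analyze the formulas below as if the outcomes selected by $T$ and $T'$ were always observed. Only Proposition 2 uses $T'$.

**Horvitz–Thompson products.** For a matrix $A$ and a vector $y$, define
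$$
W_i(t;A,y)=\prod_{j=1}^N\Big\{1+\frac{T_j}{\nu}\big(e^{\mathrm itA_{ij}y_j}-1\big)\Big\}.\tag{5}
$$
This involves $y_j$ only when $T_j=1$. For fixed $y$, independence gives $\mathbb EW_i(t;A,y)=e^{\mathrm it(Ay)_i}$.

**Estimates at a fixed truncation level.** Let $\hat y=Y-\hat g$. For an integer $b\ge1$, let $\hat y^b$ be $\hat y$ clipped to $[-b,b]$. Write $\varphi_x(t)=N^{-1}\sum_ie^{\mathrm itx_i}$, and let $\hat x^b$ minimize
$$
\int_{\mathbb R}\min\Big\{1,\Big|\varphi_x(t)-\frac1N\sum_iW_i(t;A,\hat y^b)\Big|\Big\}e^{-|t|}\,dt\tag{6}
$$
over $\|x\|_N\le\Lambda b$. Put $\hat z^b=A(T\hat y^b)/\nu$ and $I_b=[b^{-8}/2,\,1-b^{-8}/2]$. Define $\hat Q^b$ to equal $Q_{\hat x^b}$ on $I_b$ and $Q_{\hat z^b}$ outside $I_b$.

**Choice of the level.** Let
$$
\hat\delta_b=\Lambda\Big\{\frac1{\nu N}\sum_iT_i(|\hat y_i|-b)_+^2\Big\}^{1/2}+\frac{3\Lambda}{\nu b}.
$$
Let $\hat b$ be the largest $b\le N$ such that $\|\hat Q^b-\hat Q^{b'}\|_{L^2}\le2\hat\delta_{b'}$ for every $b'\le b$. The estimator is $\hat Q=\hat Q^{\hat b}$.

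### 4.2 Application to Linear Regression Adjustment

Let $H$ be the orthogonal projection onto the span of the intercept and the covariates. The population residuals for the adjustment of Lin (2013) are $\varepsilon(q)=(I-H)Y(q)$.

**Corollary 1.** *If $Y(1)$ and $Y(0)$ are uniformly square-integrable, then the sharp variance bound for least squares is estimable with error $o_p(1/N)$ along every sequence of covariate matrices.*

*Proof.* Apply Proposition 1 with $g_q=\hat g_q=0$, $A_q=I-H$ and $\Lambda=1$. ∎

The rank of $H$ may exceed the size of either arm. The same proof covers ridge regression, kernel ridge regression and smoothing splines with any nonrandom penalty.

To describe the attainable accuracy, let $\mathcal P(N,p)$ be the set of populations of size $N$ with $\operatorname{rank}H\le p$ and
$$
|Y_i(q)|\le1,\qquad|\varepsilon_i(q)|\le2\log(ep)\qquad\text{for all }i,q.\tag{7}
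$$

**Proposition 2.** *There are $c,C,N_0$, depending only on $\rho_0$, such that for all $N\ge N_0$ and $1\le p\le N$,*
$$
c\sqrt{\frac{p}{N\log(ep)}}\ \le\ \inf_{\hat V}\ \sup_{\mathcal P(N,p)}N\,\mathbb E\big|\hat V-\mathrm{SVB}_N\big|\ \le\ C\sqrt{\frac{p}{N\log(ep)}}.
$$
*The infimum is over all estimators, including randomized ones. Under (7), the upper bound also holds for $\varepsilon(q)=(I-L)Y(q)$, where $L$ is any known matrix with $\|L\|\le1$ and $\operatorname{tr}(L^\top L)\le p$.*

*Proof.* Appendix C builds an estimator from (5) that attains the upper bound. Appendix D proves the lower bound. ∎

**Remark.** The populations behind (4) belong to $\mathcal P(N,p)$. Whenever $p\to\infty$, the variance bound can therefore be estimated at a strictly faster rate than the outcome models that define it.

### 4.3 Confidence Intervals with Many Covariates

When $p$ is proportional to $N$, the estimator $\hat\tau(f_1,f_0)$ is unavailable, and fitting the regression adds variance of leading order. Proposition 1 nevertheless supplies the unidentified part of the variance of a feasible estimator.

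Consider a CRE in which $\rho$ converges and the covariates have a nonsingular covariance matrix. Let $P=I-\mathbf 1\mathbf 1^\top/N$, and let $L$ be $H-\mathbf 1\mathbf 1^\top/N$ with its diagonal set to zero. Put $e(q)=(I-H)Y(q)$ and $u=P\{\lambda^2Y(1)-\lambda^{-2}Y(0)\}$, and define
$$
\sigma^2_{\rm lin}=\frac{\|P(I-L)P\{\lambda Y(1)+\lambda^{-1}Y(0)\}\|^2}{N-1},\qquad
\sigma^2=\sigma_{\rm lin}^2+\frac{\sum_{i<j}L_{ij}^2(u_i+u_j)^2}{N-1}.
$$
Let $\hat\tau_{\rm db}$ be the debiased estimator in Equation (7) of Lu et al. (2025). In our notation, their Theorem 2 gives $\sqrt N(\hat\tau_{\rm db}-\tau)/\sigma\to\mathcal N(0,1)$ in distribution provided that, for both $q$,
$$
\|PY(q)\|_N=O(1),\qquad\|PY(q)\|_\infty+\|e(q)\|_\infty=o(\sqrt N),\qquad\liminf\sigma_{\rm lin}^2>0.\tag{8}
$$

If all leverages $H_{ii}$ are below $1/2$, there are weights $w_i\in[0,4]$ with
$$
\sum_iw_i(I-H)_{ij}^2=1\quad\text{for every }j.\tag{9}
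$$
Nonnegative weights of this kind appear in Saunderson et al. (2012), and Appendix E gives a short proof. With equal leverages, $w_i=1/(1-p/N)$. In this subsection we use the rescaled residuals $\varepsilon_i(q)=\sqrt{w_i}\,e_i(q)$. They satisfy Assumption 1 with $g_q=0$ and $\Lambda=2$.

Stack the potential outcomes as $x=(Y(1),Y(0))\in\mathbb R^{2N}$, and define a known symmetric matrix $K$ by
$$
\sigma^2-\frac2N\varepsilon(1)^\top\varepsilon(0)=\frac1Nx^\top Kx .
$$
Obtain $K^\circ$ from $K$ by setting to zero every entry whose two indices belong to the same unit. With $\tilde x=(ZY(1)/\rho,\ (1-Z)Y(0)/(1-\rho))$, the quantity
$$
\hat\sigma^2=\Big[\frac1N\tilde x^\top K^\circ\tilde x+\frac1N\sum_{a=1}^{2N}K_{aa}x_a\tilde x_a+2\int_0^1\hat Q_1\hat Q_0\Big]_+
$$
can be computed from the data.

**Corollary 2.** *In the setting above, suppose that (8) holds, that all $H_{ii}<1/2$, and that the potential outcomes are uniformly square-integrable. Then $\hat\sigma^2=\sigma^2+2\Delta_N+o_p(1)$, where*
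$$
\Delta_N=\int_0^1Q_{\varepsilon(1)}Q_{\varepsilon(0)}-\frac1N\varepsilon(1)^\top\varepsilon(0)\ \ge0 .
$$
*The interval $\hat\tau_{\rm db}\pm z_{1-\alpha/2}\hat\sigma/\sqrt N$ has asymptotic coverage at least $1-\alpha$. Its coverage tends to $1-\alpha$ if the rescaled residuals are comonotone.*

*Proof.* See Appendix E. ∎

### 4.4 Nonlinear Outcome Models

The consistency assumption cannot simply be deleted for arbitrary outcome models, even when all residuals are bounded.

**Proposition 3.** *There are known compact convex classes $\mathcal F_N\subset[-1,1]^N$ and a constant $c>0$ with the following property. Let $f_q$ be the least-squares projection of $Y(q)$ onto $\mathcal F_N$. Then every sequence of estimators satisfies*
$$
\liminf_{N\to\infty}\ \sup_{Y(1),Y(0)\in\{-1,1\}^N}\mathbb P\big(N|\hat V-\mathrm{SVB}_N|\ge c\big)\ge\frac12 .
$$

*Proof.* See Appendix F. ∎

## 5 Conclusion

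Estimating the sharp variance bound requires the distributions of the population residuals, and these can be learned when the residuals themselves cannot. For linear smoothers of bounded norm, random assignment and uniform square-integrability are enough. For least squares we have determined the optimal rate in every dimension.

These results concern what is statistically attainable. Our estimators use auxiliary randomization and minimum-distance steps, and we have not studied their computational cost or small-sample performance. With proportionally many covariates the worst-case error decreases only logarithmically, and Proposition 2 shows that no other estimator avoids this. Which nonlinear classes admit consistent estimation of the bound remains open.

## References

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 42.

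Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Ding, P., Feller, A., and Miratrix, L. (2019). Decomposing treatment effect variation. *Journal of the American Statistical Association*, 114.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research*, 19.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47.

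Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 108.

Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lin, S., Gao, Z., Blanchet, J., and Glynn, P. (2025). Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, 7.

Lu, X., Yang, F., and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics*, 53. Numbering follows arXiv:2309.02073.

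Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56.

Mikhaeil, J. M. and Green, D. P. (2024). Sharp bounds on the variance of general regression adjustment in randomized experiments. arXiv:2411.00191, version of October 2026.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Proceedings of FOCS*.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science*, 5 (1990).

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, 21.

Wang, R., Wang, Q., Miao, W., and Zhou, X. (2020). Sharp bounds for variance of treatment effect estimators in the finite population in the presence of covariates. arXiv:2011.09829.

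Yu, H., Zhu, K., and Liu, H. (2025). Sharp variance estimator and causal bootstrap in stratified randomized experiments. arXiv:2401.16667.

Zhao, S., Wang, X., Liu, L., and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

# Appendix

## A Some Results on Horvitz–Thompson Products

Let $\zeta_j=T_j/\nu-1$. These variables are independent and centered, with $|\zeta_j|\le1/\nu$ and variance $v=(1-\nu)/\nu\ge1$.

**Lemma 1 (Variance of the products).** *Let $\|A\|\le1$ and $y\in[-1,1]^N$, and let $\sigma_i^2\ge\sum_jA_{ij}^2$. Define $R_i(t)$ by*
$$
W_i(t;A,y)=e^{\mathrm it(Ay)_i}\big\{1+\mathrm it\,(A(\zeta y))_i+R_i(t)\big\}.
$$
*Let $\beta>0$, and let $c\in\mathbb C^N$ satisfy $c_i=0$ whenever $|t|\sigma_i>\beta$. Then*
$$
\mathbb E\Big|\sum_ic_iR_i(t)\Big|^2\le v^2t^4(1+\beta)^2e^{v\beta^2}\sum_i|c_i|^2\sigma_i^2 .
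$$

*Proof.* Delete the rows with $|t|\sigma_i>\beta$. Put
$$
u_{ij}=1-e^{-\mathrm itA_{ij}y_j}=\mathrm itA_{ij}y_j+r_{ij}.
$$
Then $|u_{ij}|\le|tA_{ij}|$ and $|r_{ij}|\le t^2A_{ij}^2/2$. The $j$th factor of (5) equals $e^{\mathrm itA_{ij}y_j}(1+\zeta_ju_{ij})$. Therefore
$$
\sum_ic_iR_i(t)=\sum_j\zeta_j\sum_ic_ir_{ij}+\sum_{|J|\ge2}\Big(\prod_{j\in J}\zeta_j\Big)\sum_ic_i\prod_{j\in J}u_{ij},
$$
and the terms indexed by different $j$ or $J$ are orthogonal.

The columns of $A$ have norm at most one. By Cauchy–Schwarz,
$$
\sum_j\Big|\sum_ic_ir_{ij}\Big|^2\le\frac{t^4}4\sum_j\Big(\sum_iA_{ij}^2\Big)\Big(\sum_i|c_i|^2A_{ij}^2\Big)\le\frac{t^4}4\sum_i|c_i|^2\sigma_i^2.\tag{10}
$$
This holds for every $c$. Hence the matrix $(r_{ij})$ has norm at most $|t|\beta/2$, and $(u_{ij})$ has norm at most $|t|(1+\beta)$.

For $k\ge2$, apply this norm bound to the sum over $j_1$. The sets of size $k$ contribute at most
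$$
\frac{v^k}{k!}\sum_{j_1,\dots,j_k}\Big|\sum_ic_iu_{ij_1}\cdots u_{ij_k}\Big|^2
\le\frac{v^k}{k!}\,t^2(1+\beta)^2\sum_i|c_i|^2\Big(\sum_j|u_{ij}|^2\Big)^{k-1}.
$$
The last power is at most $t^2\sigma_i^2\beta^{2(k-2)}$. Also, $\sum_{k\ge2}v^k\beta^{2(k-2)}/k!\le v^2e^{v\beta^2}/2$. Adding $v$ times (10) proves the lemma. ∎

For $t\neq0$, take $\sigma_i=1$, $\beta=|t|$ and $c_i=e^{\mathrm it(Ay)_i}/N$. The linear term has second moment at most $vt^2\|A^\top c\|^2\le vt^2/N$. After rescaling $A$ and $y$, we obtain, for $\|A\|\le\Lambda$ and $y\in[-b,b]^N$,
$$
\mathbb E\Big|\frac1N\sum_iW_i(t;A,y)-\varphi_{Ay}(t)\Big|^2\le\frac{C(t,b,\Lambda,\nu)}N.\tag{11}
$$

The next lemma lets us replace $y$ by an estimate that depends on the assignment.

**Lemma 2 (Stability).** *For every realization of $T$, every $\|A\|\le\Lambda$, and all $y,y'\in[-b,b]^N$,*
$$
\frac1N\sum_i|W_i(t;A,y)-W_i(t;A,y')|\le C(t,b,\Lambda,\nu)\,\|y-y'\|_N .
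$$

*Proof.* Let $\psi(\theta)=e^{-\mathrm i\theta/\nu}\{1+(e^{\mathrm i\theta}-1)/\nu\}$. Then
$$
W_i(t;A,y)=e^{\mathrm it(A(Ty))_i/\nu}\prod_{j:T_j=1}\psi(tA_{ij}y_j).
$$
We have $\psi(0)=1$ and $\psi'(0)=0$, and $\psi''$ is bounded on $\mathbb R$. Hence
$$
|\psi(\theta)|\le e^{C\theta^2},\qquad|\psi(\theta)-\psi(\theta')|\le C(|\theta|+|\theta'|)|\theta-\theta'|.
$$
Every partial product, with each factor taken at either $y_j$ or $y_j'$, has modulus at most $e^{Ct^2b^2\Lambda^2}$. Changing one factor at a time gives
$$
|W_i(t;A,y)-W_i(t;A,y')|\le C(t,b,\Lambda,\nu)\Big\{|(A(T(y-y')))_i|+\sum_jA_{ij}^2|y_j-y_j'|\Big\}.
$$
The average of the braces over $i$ is at most $(\Lambda+\Lambda^2)\|y-y'\|_N$. ∎

## B Proof of Proposition 1

Fix an arm. In steps (i)–(iii), also fix $b$. Let $y^b$ be $y$ clipped to $[-b,b]$, and put $x^b=Ay^b$ and $z^b=A(Ty^b)/\nu$. Clipping is a contraction, so $\|\hat y^b-y^b\|_N=o_p(1)$.

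*(i) Central quantiles.* The vector $x^b$ is feasible in (6). By (11), Lemma 2 and dominated convergence, the criterion at $x^b$ is $o_p(1)$. The same then holds at $\hat x^b$, so
$$
\int\min\{1,|\varphi_{\hat x^b}(t)-\varphi_{x^b}(t)|\}e^{-|t|}dt=o_p(1).
$$
The laws with second moment at most $\Lambda^2b^2$ form a weakly compact set. On this set the integral above defines a metric that is continuous under weak convergence, and hence metrizes it.

The map from such a law to its quantile function in $L^2(I_b)$ is continuous. Indeed, weak convergence gives almost everywhere convergence of quantile functions, and these are uniformly bounded on $I_b$. By compactness the map is uniformly continuous. Thus $\|Q_{\hat x^b}-Q_{x^b}\|_{L^2(I_b)}=o_p(1)$.

*(ii) Extreme quantiles.* We have $z^b-x^b=A(\zeta y^b)$, so $\mathbb E(z_i^b-x_i^b)^4\le3(\Lambda b/\nu)^4$. Consider
$$
F=\Big\{\frac1N\sum_i(z_i^b-x_i^b)^4\Big\}^{1/4}.
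$$
Its mean is at most $3^{1/4}\Lambda b/\nu$. As a function of $T$, it is convex with Lipschitz constant $N^{-1/4}\Lambda b/\nu$. A convex Lipschitz function of independent $[0,1]$-valued variables has variance at most the square of its Lipschitz constant (Boucheron et al., 2013, Theorem 3.17). Hence $F\le2\Lambda b/\nu$ with probability tending to one.

On that event, (1) and Hölder's inequality give
$$
\|Q_{\hat z^b}-Q_{x^b}\|_{L^2(I_b^c)}\le\|\hat z^b-z^b\|_N+(b^{-8})^{1/4}F\le\frac{2\Lambda}{\nu b}+o_p(1).
$$

*(iii) Truncation error.* Let $\omega_N(b)=\|y-y^b\|_N$. By (1), $\|Q_{x^b}-Q_\varepsilon\|_{L^2}\le\Lambda\omega_N(b)$. Therefore
$$
\|\hat Q^b-Q_\varepsilon\|_{L^2}\le\Lambda\omega_N(b)+\frac{2\Lambda}{\nu b}+o_p(1).
$$
Condition (b) implies $\|y\|_N=O(1)$ and $\|y\|_\infty^2=o(N)$. The variable $(\nu N)^{-1}\sum_iT_i(|y_i|-b)_+^2$ thus has mean $\omega_N(b)^2$ and variance at most $vN^{-2}\sum_iy_i^4=o(1)$. Replacing $y$ by $\hat y$ changes its square root by at most $\nu^{-1/2}\|\hat y-y\|_N$. Hence
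$$
\hat\delta_b=\Lambda\omega_N(b)+\frac{3\Lambda}{\nu b}+o_p(1),\qquad\mathbb P\big(\|\hat Q^b-Q_\varepsilon\|_{L^2}\le\hat\delta_b\big)\to1.\tag{12}
$$

*(iv) Selection of the level.* For any fixed $b$, the events in (12) hold for all $b'\le b$ simultaneously with probability tending to one. Since $\hat\delta_b$ decreases in $b$, they imply $\|\hat Q^b-\hat Q^{b'}\|_{L^2}\le2\hat\delta_{b'}$ for all $b'\le b$. Then $\hat b\ge b$, and the definition of $\hat b$ gives
$$
\|\hat Q-Q_\varepsilon\|_{L^2}\le\|\hat Q^{\hat b}-\hat Q^b\|_{L^2}+\|\hat Q^b-Q_\varepsilon\|_{L^2}\le3\hat\delta_b .
$$
By (b), $\sup_N\omega_N(b)\to0$ as $b\to\infty$. Together with (12), this proves $\|\hat Q-Q_\varepsilon\|_{L^2}=o_p(1)$.

Finally, $\Psi_N=O(1)$, so (3) gives the claim for $\widehat{\mathrm{SVB}}_N$. ∎

## C Proof of the Upper Bound in Proposition 2

We prove the statement for a general $L$. Least squares is the case $L=H$. Put $\ell=\log(ep)$ and $M=2\ell$. For a law $G$, write $D_G(a)=\int|x-a|\,dG(x)$.

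**Lemma 3.** *Let $G,G'$ be laws on $[-M,M]$ with $\sup_{|a|\le M}|D_G(a)-D_{G'}(a)|\le\eta$. Then every bounded nondecreasing function $S$ on $(0,1)$ satisfies*
$$
\Big|\int_0^1(G^{-1}-G'^{-1})S\Big|\le3\eta\|S\|_\infty .
$$

*Proof.* The mean of $G$ is $\mu_G=D_G(-M)-M$, so the two means differ by at most $\eta$. For $u\in[0,1]$,
$$
\int_u^1G^{-1}=\min_{|a|\le M}\Big\{(1-u)a+\int(x-a)_+\,dG\Big\},\qquad\int(x-a)_+\,dG=\frac{D_G(a)+\mu_G-a}2 .
$$
Thus $|\int_u^1(G^{-1}-G'^{-1})|\le\eta$ for every $u$. With $s=\|S\|_\infty$, write $S=-s+\int_{-s}^s\mathbf 1\{S>x\}dx$. Each set $\{S>x\}$ is empty or an interval with right endpoint $1$, and the claim follows. ∎

We also use the following consequence of Dudley's entropy bound. If $S_0=0$ and each increment $S_k-S_l$ is sub-Gaussian with variance proxy $C|k-l|$, then
$$
\mathbb E\max_{k\le N}|S_k|\le C'\sqrt N.\tag{13}
$$

*(i) The estimator.* Fix an arm and write $y=Y(q)$ and $\varepsilon=y-Ly$. Let $\xi$ have density proportional to $\sin^4(x/4)/x^4$. It is symmetric and has finite variance, and its characteristic function $\kappa$ vanishes outside $[-1,1]$. Set
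$$
\sigma_i^2=\sum_jL_{ij}^2+\frac pN,\qquad\beta^2=\frac{\ell}{4v},\qquad h_i=\frac{\sigma_i}\beta .
$$
Then $\sum_i\sigma_i^2\le2p$ and $\|h\|_N\le C\sqrt{p/(N\ell)}$. We estimate
$$
D(a)=\frac1N\sum_i\mathbb E_\xi|\varepsilon_i+h_i\xi-a|
$$
by
$$
\hat D(a)=\frac1{\nu N}\sum_i\frac{T_i'}{\pi}\int_{\mathbb R}\frac{1-\kappa(h_it)\operatorname{Re}\{e^{\mathrm it(y_i-a)}W_i(t;-L,y)\}}{t^2}\,dt .
$$
The numerator is $O(t^2)$ at zero and equals one for large $|t|$, so the integral converges.

Let $\hat G$ be a law on $[-M,M]$ that minimizes the oscillation (supremum minus infimum) of $\hat D-D_{\hat G}$ on $[-M,M]$. It exists by weak compactness. Doing this in both arms gives $\hat\Psi=\Psi(\hat G_1^{-1},\hat G_0^{-1})$.

*(ii) Stochastic error.* The identity $|x|=\pi^{-1}\int(1-\cos tx)t^{-2}dt$ gives the first formula below, and differentiating in $x$ gives the second:
$$
\mathbb E_\xi|x+h\xi|=\frac1\pi\int\frac{1-\kappa(ht)\cos tx}{t^2}dt,\qquad\mathbb E_\xi\operatorname{sign}(x+h\xi)=\frac1\pi\int\kappa(ht)\frac{\sin tx}t\,dt .
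$$
Apply Lemma 1 with $A=-L$, and put $\eta=-L(\zeta y)$. Then $\hat D-D=E_1+E_2+E_3$, where
$$
\begin{aligned}
E_1(a)&=\frac1N\sum_i\Big(\frac{T_i'}\nu-1\Big)\mathbb E_\xi|\varepsilon_i+h_i\xi-a|,\\
E_2(a)&=\frac1{\nu N}\sum_iT_i'\eta_i\,\mathbb E_\xi\operatorname{sign}(\varepsilon_i+h_i\xi-a),\\
\sup_a|E_3(a)|&\le\frac1\pi\int\Big|\sum_ic_i(t)R_i(t)\Big|\frac{dt}{t^2},\qquad c_i(t)=\frac{T_i'\kappa(h_it)e^{\mathrm it\varepsilon_i}}{\nu N}.
\end{aligned}
$$

For $E_2$, fix $\xi$ and $T'$, and order the units by $\varepsilon_i+h_i\xi$. For every $a$, the signed sum is at most three times the largest absolute partial sum of the $T_i'\eta_i$. An increment over $k$ units has the form $-\sum_j\zeta_jy_j(L^\top d)_j$ with $\|d\|^2\le k$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $Ck$. So (13) gives $\mathbb E\sup_a|E_2(a)|\le C/\sqrt N$.

The same argument applies to the derivative of $E_1$, using partial sums of $T_i'/\nu-1$. In addition, $\mathbb E|E_1(0)|\le C/\sqrt N$, because $\|\varepsilon\|_N\le2$ and $\|h\|_N\le C$. Hence $\mathbb E\sup_{|a|\le M}|E_1(a)|\le CM/\sqrt N$.

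For $E_3$, note that $c_i(t)=0$ when $|t|\sigma_i>\beta$. In particular, all coefficients vanish when $|t|>\beta\sqrt{N/p}$. Lemma 1, applied conditionally on $T'$, gives
$$
\mathbb E\sup_a|E_3(a)|\le C\beta\sqrt{\frac Np}\,(1+\beta)e^{v\beta^2/2}\frac{\sqrt p}N\le\frac{C\ell p^{1/8}}{\sqrt N}.
$$
Altogether, $\Delta=\sup_{|a|\le M}|\hat D(a)-D(a)|$ satisfies
$$
\mathbb E\Delta\le C\ell p^{1/8}/\sqrt N.\tag{14}
$$

*(iii) Error in the variance bound.* Let $I$ be a uniform index independent of $\xi$. Let $G^*$ be the law of $\varepsilon_I+h_I\xi$ clipped to $[-M,M]$. Since $|\varepsilon_i|\le M$ and the quantile coupling minimizes mean squared distance,
$$
\|(G^*)^{-1}-Q_\varepsilon\|_{L^2}\le C\|h\|_N\le C\sqrt{p/(N\ell)}.\tag{15}
$$

For $|a|\le M$, clipping $x$ reduces $|x-a|$ by $(|x|-M)_+$, which does not depend on $a$. Thus $D-D_{G^*}$ is constant on $[-M,M]$. By the choice of $\hat G$, the function $D_{\hat G}-D_{G^*}$ has oscillation at most $4\Delta$. Every law $G$ on $[-M,M]$ has $D_G(M)+D_G(-M)=2M$, so this function has a zero. Its absolute value is therefore at most $4\Delta$.

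Let $\hat S=\lambda\hat G_1^{-1}+\lambda^{-1}\hat G_0^{-1}$, and define $S^*$ and $\Psi^*$ in the same way from $G_1^*,G_0^*$. We have
$$
\int\hat S^2-\int(S^*)^2=\int(\hat S-S^*)(\hat S+S^*),
$$
where $\hat S+S^*$ is nondecreasing and bounded by $CM$. Apply Lemma 3 in each arm to this function and, for the squared means, to a constant function. With $\Delta_q$ the value of $\Delta$ in arm $q$, this gives $|\hat\Psi-\Psi^*|\le CM(\Delta_1+\Delta_0)$. By (3), (14) and (15),
$$
\mathbb E|\hat\Psi-\Psi_N|\le C\sqrt{\frac p{N\ell}}+\frac{C\ell^2p^{1/8}}{\sqrt N}\le C\sqrt{\frac p{N\ell}} .
$$
Since $\Psi_N\le C$, failure of the subsampling step adds only $O(e^{-cN})$. ∎

## D Proof of the Lower Bound in Proposition 2

We construct populations in which $\Psi_N$ contains the $\ell_1$ norm of the regression coefficients, while the unobserved outcomes conceal that norm.

### D.1 Three Lemmas

The first lemma is a form of Kashin's theorem that tolerates deleted coordinates. We include the standard proof.

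**Lemma 4.** *For each $\alpha\in(0,1)$ there are $\delta\in(0,1/2]$ and $K<\infty$ with the following property. For all large $m$ and all $1\le r\le\delta m$, there is an $r\times m$ matrix $U$ with orthonormal rows and $U\mathbf 1=0$ such that, whenever $|J|\ge\alpha m$ and $x\in\mathbb R^r$, some $u$ supported on $J$ satisfies*
$$
Uu=x,\qquad\|u\|_\infty\le K\|x\|/\sqrt m .
$$

*Proof.* Let $\Gamma$ be an $m\times(r+1)$ standard Gaussian matrix. Then $\|\Gamma\|\le3\sqrt m$ with probability tending to one.

For a fixed unit vector $x$, the probability that at least $\alpha m/2$ coordinates of $\Gamma x$ lie in $[-\eta,\eta]$ is at most $2^m\eta^{\alpha m/2}$. Choose $\eta$ so that this is at most $e^{-m}$. For small $\delta$, the unit sphere has an $(\alpha\eta/12)$-net with at most $e^{m/2}$ points. A union bound shows that some realization of $\Gamma$ satisfies, for all unit $x$ and all $|J|\ge\alpha m$,
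$$
\sum_{j\in J}|(\Gamma x)_j|\ge\frac{\alpha\eta m}2-3m\cdot\frac{\alpha\eta}{12}=\frac{\alpha\eta m}4\ge\frac{\sqrt m}K\|\Gamma x\|,\qquad K=\frac{12}{\alpha\eta}.
$$

In particular, $\Gamma$ is injective. Take as rows of $U$ any $r$ orthonormal vectors in its range that are orthogonal to $\mathbf 1$. The convex set $\{Uu:\operatorname{supp}u\subset J,\ \|u\|_\infty\le K/\sqrt m\}$ has support function $(K/\sqrt m)\sum_{j\in J}|(U^\top x)_j|\ge\|x\|$. It therefore contains the unit ball. ∎

We next need moment-matching priors that also have small second moments.

**Lemma 5.** *For every integer $n\ge2$ there are symmetric laws $\mu_0,\mu_1$ on $[-n,n]$ whose moments agree up to order $2n+1$ and which satisfy*
$$
\int|x|\,d\mu_1-\int|x|\,d\mu_0\ge\frac1{48},\qquad\int x^2d\mu_j\le C\sqrt n\quad(j=0,1).
$$

*Proof.* Lagrange interpolation at $0^2,1^2,\dots,n^2$ gives $F(1/4)=\sum_{k=0}^nc_kF(k^2)$ for every polynomial $F$ of degree at most $n$. The weights are
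$$
c_0=\prod_{j=1}^n\Big(1-\frac1{4j^2}\Big),\qquad c_k=(-1)^{k+1}\frac{2c_0b_k}{4k^2-1}\quad(k\ge1),
$$
where
$$
b_k=\frac{(n!)^2}{(n-k)!\,(n+k)!}=\prod_{j=1}^k\Big(1-\frac k{n+j}\Big)\le e^{-k^2/(2n)}.
$$

Let $\mu$ be the symmetrization of the signed measure $\delta_{1/2}-\sum_kc_k\delta_k$. It annihilates all polynomials of degree at most $2n+1$. Since $1\le\sum_k|c_k|\le2$, its positive and negative parts have a common mass in $[1,3/2]$. Let $\mu_1$ and $\mu_0$ be these parts, normalized.

The terms $kc_k$ alternate in sign and decrease in absolute value, and $c_0\le45/64$. Hence
$$
\int|x|\,d\mu\ge\frac12-c_1\ge\frac12-\frac23\cdot\frac{45}{64}=\frac1{32}.
$$
Finally, $\int x^2d|\mu|\le1/4+\sum_{k\ge1}b_k\le C\sqrt n$. ∎

The third lemma shows that bounded noise can conceal a shift drawn from such priors. Let $\phi(y)=c(1-y^2)^4$, with $c$ chosen so that $\phi$ restricted to $[-1,1]$ is a probability density.

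**Lemma 6.** *Let $\omega$ have at most $m$ independent coordinates with this density, and let $\|u\|_\infty\le K/\sqrt m$. Let $\vartheta_0,\vartheta_1$ be random variables in $[-R,R]$, independent of $\omega$, whose moments agree up to order $2n+1$. If $2KR\le m^{1/4}$, then the total variation distance between the laws of $\omega+\vartheta_0u$ and $\omega+\vartheta_1u$ is at most*
$$
4^{-n}e^{CK^2R^2}+C(KR)^5m^{-3/2},
$$
*where $C$ is an absolute constant.*

*Proof.* For complex $h$ with $|h|\le1$, we have $\phi(y-h)=\phi(y)-h\phi'(y)+O(|h|^2)$ uniformly on $(-1,1)$. On this interval, the AM–GM inequality gives
$$
|\phi-h\phi'|\le\frac{\phi^2+|\phi-h\phi'|^2}{2\phi}=\phi-\operatorname{Re}(h)\phi'+\frac{|h|^2\phi'^2}{2\phi}.
$$
Since $\int_{-1}^1\phi'=0$ and $\int_{-1}^1\phi'^2/\phi<\infty$, it follows that $\int_{-1}^1|\phi(y-h)|dy\le1+C|h|^2$.

The function $F_z(y)=\prod_j\phi(y_j-zu_j)\mathbf 1\{|y_j|\le1\}$ is a polynomial in $z$ with coefficients in $L^1$. By the previous bound, $\|F_z\|_1\le e^{CK^2R^2}$ on $|z|=2R$. Cauchy's formula shows that its $k$th coefficient has norm at most $(2R)^{-k}e^{CK^2R^2}$. The moment condition then gives
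$$
\|\mathbb EF_{\vartheta_0}-\mathbb EF_{\vartheta_1}\|_1\le2\sum_{k\ge2n+2}2^{-k}e^{CK^2R^2}=4^{-n}e^{CK^2R^2}.
$$

For real $z\in[-R,R]$, the density of $\omega+zu$ is the same product with the indicators $\mathbf 1\{|y_j-zu_j|\le1\}$. Because $\phi$ vanishes to fourth order at $\pm1$, the two versions of the $j$th factor differ in $L^1$ by at most $C|zu_j|^5$. The two products therefore differ by at most
$$
\{1+C(KR/\sqrt m)^5\}^m-1\le C(KR)^5m^{-3/2}.
$$
The triangle inequality completes the proof. ∎

### D.2 The Testing Argument

By (2), it suffices to bound the error in estimating $\Psi_N$. In steps (i)–(v), assume $p\ge p_0$ for a sufficiently large constant $p_0$.

*(i) Covariates and control outcomes.* Take $\delta$ and $K$ from Lemma 4 with $\alpha=\rho_0/2$. Set
$$
m=\lfloor N/6\rfloor,\qquad r=\min\{p-1,\lfloor\delta m\rfloor\},\qquad s=\lfloor m/r\rfloor,
$$
and let $U$ be the matrix of that lemma. Then $r\asymp p$ and $s\asymp N/r$. We can make $r$ as large as needed by increasing $p_0$ and $N_0$.

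Form two groups of $m$ units and $r$ blocks of $4s$ units. Any remaining units have zero covariates and outcomes. Covariate $k$ equals the $k$th row of $U$ on each of the two groups. On the four quarters of block $k$ it equals $(4s)^{-1/2}$ times $+1,+1,-1,-1$, and elsewhere it is zero. The covariate matrix satisfies $X^\top\mathbf 1=0$ and $X^\top X=3I$, so $\operatorname{rank}H=r+1\le p$.

Let $Y(0)$ equal $+1$ on the first group, $-1$ on the second group, and $+1,-1,+1,-1$ on the quarters of every block. This vector is orthogonal to $\mathbf 1$ and to the covariates, so $\varepsilon(0)=Y(0)$.

*(ii) Two priors on the treated outcomes.* Let $n=\lceil2\log_2r\rceil$, and let $\gamma\in(0,1)$ be a small constant to be chosen. The constants $c,C$ in steps (ii)–(iv) do not depend on $\gamma$. Under prior $j\in\{0,1\}$, let $\theta_1,\dots,\theta_r$ be independent draws from $\mu_j$, multiplied by $\gamma/\sqrt n$. Then
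$$
|\theta_k|\le R:=\gamma\sqrt n,\qquad\mathbb E\|\theta\|^2\le C\gamma^2r/\sqrt n.\tag{16}
$$
Independently, draw $\omega\in[-1,1]^m$ as in Lemma 6. Let $\chi$ be the vector of least Euclidean norm satisfying
$$
U\chi=\theta-U\omega,\qquad\|\chi\|_\infty\le K\|\theta-U\omega\|/\sqrt m .
$$
It exists by Lemma 4 and is a function of $\theta-U\omega$. With $B=2K+2$, let $Y(1)$ equal $\omega+B\mathbf 1$ on the first group, $\chi-B\mathbf 1$ on the second group, and zero elsewhere. Then $X^\top Y(1)=\theta$, so
$$
\varepsilon(1)=\tilde\varepsilon-\bar Y(1)\mathbf 1,\qquad\tilde\varepsilon=Y(1)-X\theta/3 ,
$$
where $\bar Y(1)$ is the mean of $Y(1)$.

Let $\mathcal E$ be the event that $\|\theta\|^2\le m$ and $\|U^\top\theta\|_\infty\le2R\sqrt{\log r}$. By (16), the first condition fails with probability at most $C\gamma^2$. For the second, let $a_l\le1$ be the squared norm of the $l$th column of $U$, so that $\sum_la_l=r$. By Hoeffding's inequality, its failure probability is at most
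$$
\sum_{l:\,a_l>0}2e^{-2(\log r)/a_l}\le\sum_l2a_lr^{-2}=2/r .
$$

On $\mathcal E$ we have $\|\chi\|_\infty\le2K$, $\|Y(1)\|_\infty\le2B$ and $\|\varepsilon(1)\|_\infty\le C\log r$. Dividing all outcomes by a fixed constant thus puts the population in $\mathcal P(N,p)$. This only multiplies $\Psi_N$ by a constant, so we keep the present scale.

*(iii) Separation of the variance bounds.* Since $Y(0)$ is centered, $N\int Q_{\varepsilon(1)}Q_{\varepsilon(0)}$ is the largest inner product of $\tilde\varepsilon$ with a rearrangement of $Y(0)$. It is at most $\|\tilde\varepsilon\|_1$. Rearranging within the blocks to match signs shows that it is at least
$$
2Bm+\sum_l(\omega_l-\chi_l)+\frac{2\sqrt s}3\|\theta\|_1 .
$$
Let $d=U^\top\theta/3$. On $\mathcal E$, the outcomes $Y_i(1)$ are at least $1$ in the first group and at most $-1$ in the second. The upper and lower bounds therefore differ by at most
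$$
4\sum_l(|d_l|-1)_+\le\|d\|^2\le\|\theta\|^2 .
$$
We also have
$$
\|\varepsilon(1)\|^2=\|\omega+B\mathbf 1\|^2+\|\chi-B\mathbf 1\|^2-\frac1N\Big\{\sum_l(\omega_l+\chi_l)\Big\}^2-\frac{\|\theta\|^2}3 .
$$

Insert these expressions into $\Psi_N=\lambda^2\|\varepsilon(1)\|_N^2+\lambda^{-2}\|\varepsilon(0)\|_N^2+2\int Q_{\varepsilon(1)}Q_{\varepsilon(0)}$, and replace $\sum_l\omega_l$ and $\sum_l\omega_l^2$ by their expectations. This yields a function $\Phi$, the same for both priors, such that on $\mathcal E$,
$$
\Big|\Psi_N-\Phi(\chi)-\frac{4\sqrt s}{3N}\|\theta\|_1\Big|\le\frac CN\Big\{\|\theta\|^2+\Big|\sum_l\omega_l\Big|+\Big|\sum_l(\omega_l^2-\mathbb E\omega_l^2)\Big|\Big\}.\tag{17}
$$

Let $t_j$ be the mean of $4\sqrt s\|\theta\|_1/(3N)$ under prior $j$. Lemma 5 gives
$$
g:=t_1-t_0\ge c\gamma\sqrt{\frac r{Nn}} .
$$
By (16), the standard deviation of $4\sqrt s\|\theta\|_1/(3N)$ is at most $CN^{-1/2}$, and the right side of (17) has mean at most $C\gamma g+CN^{-1/2}$. For fixed $\gamma$, we have $N^{-1/2}/g\to0$ as $r\to\infty$. Choose $\gamma$ small and then $r$ large. By Markov's inequality, under each prior,
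$$
\mathbb P\big(\mathcal E\text{ holds and }|\Psi_N-\Phi(\chi)-t_j|\le g/4\big)\ge0.9.\tag{18}
$$

*(iv) Closeness of the data distributions.* Let $J$ be the set of control units in the first group, and let $U_J$ consist of the corresponding columns of $U$. The observed data and $\chi$ are functions of
$$
(Z,\ \omega_{J^c},\ \theta-U_J\omega_J).
$$
The first two components have the same law under both priors. Given them, the third has the law of $\theta+U_J\omega_J$, by symmetry of $\omega$. By Hoeffding's inequality, $|J|\ge\alpha m$ except with probability $e^{-cN}$.

Fix such a $J$ and an index $k$. Lemma 4 gives $u\in\mathbb R^J$ with $\|u\|_\infty\le K/\sqrt m$ such that $U_Ju$ is the $k$th basis vector. Writing $\theta_{-k}$ for $\theta$ with its $k$th entry set to zero, we have
$$
\theta+U_J\omega_J=\theta_{-k}+U_J(\omega_J+\theta_ku).
$$
Lemma 6 therefore bounds the effect of changing the prior of $\theta_k$ alone. Its condition on $R$ holds for large $m$, because $R\le C\sqrt{\log m}$.

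Take $\gamma$ small enough that also $e^{CK^2\gamma^2}\le2$, and change the $r$ coordinates one at a time. The two joint laws of the data and $\chi$ are within total variation distance
$$
e^{-cN}+r\big(2^{-n}+Cn^{5/2}m^{-3/2}\big).
$$
Since $2^{-n}\le r^{-2}$ and $r\le m$, this is at most $0.1$ for large $r$.

*(v) The bound for large $p$.* Suppose an estimator satisfied $\mathbb P(|\hat\Psi-\Psi_N|\ge g/4)\le0.2$ for every population arising on $\mathcal E$. Consider the test that selects the prior whose $t_j$ is closer to $\hat\Psi-\Phi(\chi)$. By (18), its two error probabilities would sum to at most $0.6$. By (iv), they sum to at least $0.9$, a contradiction. The worst-case mean error is therefore at least $g/20\ge c\sqrt{p/(N\log(ep))}$.

*(vi) The bound for $p<p_0$.* Use no covariates, set $Y(0)=0$, and draw the $Y_i(1)$ independently from Bernoulli$(1/4)$. Then $\Psi_N=\lambda^2\bar Y(1)\{1-\bar Y(1)\}$. With probability tending to one, $\bar Y(1)\le1/3$ and there are at least $\rho_0N/2$ control units.

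Given data with that many control units, each value of $N\bar Y(1)$ has conditional probability at most $C/\sqrt N$. Among the values with $\bar Y(1)\le1/3$, at most $C\eta\sqrt N+1$ put $\Psi_N$ within $\eta/\sqrt N$ of a given estimate. For a small constant $\eta$ and large $N$, the error thus exceeds $\eta/\sqrt N$ with probability at least $1/2$. ∎

## E Proof of Corollary 2

*(i) The weights.* With $s_j=(1-H_{jj})^2w_j$, Equation (9) reads
$$
s_j=1-\sum_{i\ne j}\frac{H_{ij}^2}{(1-H_{ii})^2}\,s_i .
$$
The coefficients on the right are nonnegative and sum to at most $4H_{jj}(1-H_{jj})<1$. The right side is thus a contraction of $[0,1]^N$ into itself. Its fixed point gives $w_j\in[0,4]$.

*(ii) Cancellation of the unobservable products.* The matrices $P$, $L$, $I-H$, $\operatorname{diag}(w)$ and $(L_{ij}^2)$ have bounded norms, so $\|K\|\le C$. Put $d_j=\sum_iL_{ij}^2$. Centering changes a basis vector, and also a column of $I-L$, by $O(N^{-1/2})$ in norm. Up to $O(N^{-1/2})$ uniformly in $j$, the coefficient of $Y_j(1)Y_j(0)$ is therefore $2(1+d_j)$ in $N\sigma_{\rm lin}^2$ and $-2d_j$ in $N(\sigma^2-\sigma_{\rm lin}^2)$.

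By (9), its coefficient in $2\varepsilon(1)^\top\varepsilon(0)$ is exactly $2$. Its coefficient in $x^\top Kx$ is thus $O(N^{-1/2})$, and
$$
\frac1Nx^\top Kx=\frac1Nx^\top K^\circ x+\frac1N\sum_aK_{aa}x_a^2+o(1).\tag{19}
$$

*(iii) Estimation of the remaining terms.* First let the $Z_i$ be independent Bernoulli$(\rho)$ variables. The first two terms in $\hat\sigma^2$ are then unbiased for the first two terms on the right of (19). Expanding in the variables $Z_i-\rho$ bounds the variance of their sum by
$$
\frac C{N^2}\Big\{\|x\|_\infty^2\|K^\circ x\|^2+\sum_{a,a'}K_{aa'}^2x_a^2x_{a'}^2\Big\}\le\frac{C\|x\|_\infty^2\|x\|^2}{N^2}=o(1).
$$
A CRE can be coupled to this design so that only $O_p(\sqrt N)$ assignments differ, by adding or removing treated units at random (Hájek, 1960). By uniform square-integrability, the squared outcomes of these units sum to $o_p(N)$. Since $\|K^\circ\|\le2\|K\|$, the two terms change by $o_p(1)$.

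*(iv) Coverage.* Proposition 1 gives $\int\hat Q_1\hat Q_0=\int Q_{\varepsilon(1)}Q_{\varepsilon(0)}+o_p(1)$. Hence $\hat\sigma^2=\sigma^2+2\Delta_N+o_p(1)$. By the rearrangement inequality, $\Delta_N\ge0$, with equality for comonotone residuals. The coverage claims follow from the central limit theorem stated in Section 4.3 and from $\liminf\sigma^2>0$. ∎

## F Proof of Proposition 3

Let $k=\lfloor\rho_0N/4\rfloor$. For a uniformly random $k\times N$ matrix over $\mathbb F_2$, a given set of $n_0$ columns has rank below $k$ with probability at most $2^{k-n_0}$. By averaging, we can fix a matrix $\Gamma$ whose columns indexed by the control group have rank $k$ with probability tending to one. Let
$$
\mathcal C=\{((-1)^{x_i})_{i\le N}:x\in\mathbb F_2^N,\ \Gamma x=0\},\qquad\mathcal F_N=\operatorname{conv}\mathcal C .
$$
Taking $X_i=i$ makes $\mathcal F_N$ a class of functions of the covariate. Set $Y(0)=\mathbf 1\in\mathcal C$, so that $\varepsilon(0)=0$.

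Under the first prior, $Y(1)$ is uniform on $\mathcal C$, and $\Psi_N=0$. Under the second prior, $Y(1)$ is uniform on $\{-1,1\}^N$. When the control columns have rank $k$, the observed treated outcomes are independent uniform signs under both priors. The two laws of the data are therefore at total variation distance $o(1)$.

Under the second prior, $Y(1)$ is within Hamming distance $\eta N$ of $\mathcal C$ with probability at most $2^{-k}\sum_{j\le\eta N}\binom Nj$. This tends to zero for a small constant $\eta>0$. Outside this event, $Y(1)^\top f\le(1-2\eta)N$ for every $f\in\mathcal F_N$, so $Y(1)^\top\varepsilon(1)\ge2\eta N$.

Since $\bar Y(1)=o_p(1)$ and $\|\varepsilon(1)\|_\infty\le2$, the empirical covariance of $Y(1)$ and $\varepsilon(1)$ is at least $\eta$ with probability tending to one. Cauchy–Schwarz then gives $\Psi_N\ge\lambda^2\eta^2$. An estimate of $\Psi_N$ with error below $\lambda^2\eta^2/2$ would identify the prior. Under one of the two priors, the error must therefore be at least this large with probability at least $1/2-o(1)$. ∎
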